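# Typical Lean 2-layer RBMs Need Their Second Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Known separations between deep and restricted Boltzmann machines (RBMs) concern specially constructed distributions. Bansal, Anand and Bhattacharyya proposed comparing the architectures at random Gaussian weights, by counting stable states. We prove a separation in their ensemble for the log-likelihood itself. Take $n$ visible units, two hidden layers of width $\Theta(n)$, and independent Gaussian weights of variance $\beta^2/n$. At every inverse temperature $\beta>0$, with high probability, every single layer RBM with polynomially many units and polynomially bounded weights is at Kullback–Leibler divergence $\Omega(n)$ from this machine. This is the order of the error of the uniform distribution. More precisely, if the second layer has $m_2$ units, with $1\le m_2=O(n)$, then the expected loss of the best such RBM is $\Theta(m_2)$. The proof constructs a distribution of larger entropy with almost the same one-dimensional projections. It uses no complexity assumption and no replica ansatz.

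## 1 Introduction

An RBM with enough hidden units approximates any distribution on $\{0,1\}^n$ [9]. The case for a second hidden layer must therefore rest on efficiency. Following [1], we call a machine *lean* if each of its layers has $O(n)$ units.

Bansal, Anand and Bhattacharyya [1] took an unusual route to this question. They drew the weights from a Gaussian prior and counted *inherent structures*, the states that are stable under single flips. Their estimates suggest that a lean two-layer machine has as many of these as an arbitrarily wide RBM. A count, however, does not tell us whether one machine can model the data generated by the other.

Does a typical lean two-layer machine generate a distribution that one wide layer cannot fit? If so, how much log-likelihood is a second-layer unit worth? We make the following contributions.

1. We show that each second-layer unit is worth a constant number of nats per sample that no polynomially wide layer can recover. Against RBMs whose width and weights are at most $n^k$, the expected loss lies between $e^{-Ck^2}m_2$ and $Cm_2$ (Theorem 2). This holds at every temperature, and already for $m_2=1$.

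2. When $m_2=\Theta(n)$, the loss is linear in $n$ for all but a fraction $e^{-n^c}$ of machines. Reducing it even to $n^{0.99}$ requires width or weights $n^{\Omega(\sqrt{\log n})}$ (Corollary 1). Any budget of $bn^2$ parameters, with $b>0$, is enough for this separation (Corollary 2).

3. We show that a count of inherent structures could not have settled the question. At the same weight scale, a typical RBM with at least $Cn^2$ hidden units has a single visible mode, and a machine with no hidden units approximates it (Theorem 1).

## 2 Model Definition and Notations

A single layer RBM with $m$ hidden units is a distribution $q$ on $\{0,1\}^n$ with

$$\log q(v)=\text{const}+a\cdot v+\sum_{j=1}^m\log\big(1+e^{w_j\cdot v+b_j}\big).\tag{1}$$

Fix $\alpha\ge1$ and $\beta>0$. Except in Section 5, we assume

$$n/\alpha\le m_1\le\alpha n,\qquad 1\le m_2\le \alpha n .$$

Let $W\in\mathbb R^{n\times m_1}$ and $U\in\mathbb R^{m_1\times m_2}$ have independent $\mathcal N(0,1/n)$ entries, with columns $w_j$ and $u_r$. Thus $\theta=\sqrt n\,(W,U)$ is a standard Gaussian vector. The two-layer machine gives the state $(v,h,g)\in\{0,1\}^{n+m_1+m_2}$ the probability $e^{H(v,h,g)}/Z(\theta)$, where

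$$H(v,h,g)=\beta\,(v^TWh+h^TUg).$$

Its visible distribution is

$$p(v)=e^{F(v)}/Z(\theta),\qquad F(v)=\log\sum_{h,g}e^{H(v,h,g)}.$$

This is the zero-bias ensemble of [1], scaled so that each unit receives an input of order one. Inherent structures do not depend on the scale.

We write $\sigma$ for the logistic function, $\phi$ for the standard normal density and $S$ for entropy. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\alpha,\beta$ and may change between occurrences. We assume that $n$ exceeds such a constant. A quantity is *negligible* if it is at most $e^{-n^c}$.

## 3 Problem Statement

**Definition 1 (Shallow loss).** For an integer $k\ge2$, let $\mathcal Q_k$ be the set of RBMs (1) with at most $n^k$ hidden units, and with all weights and biases at most $n^k$ in absolute value. The *shallow loss* is

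$$D_k(\theta)=\min_{q\in\mathcal Q_k}\mathrm{KL}(p\,\|\,q).$$

This is the test log-likelihood lost per sample by using one layer, given unlimited data and perfect training. The uniform distribution shows that $D_k\le n\log2$. We want the order of $D_k$ for typical $\theta$.

### 3.1 Related Work

Montúfar and Morton [11] use modes to separate RBMs from mixtures of products. Martens et al. [10] show that a distribution built from inner product modulo 2 requires an RBM with exponentially many units or exponentially large weights. Gao and Duan [7] separate deep from restricted machines for quantum states, assuming that the polynomial hierarchy does not collapse. Reinhart and De les Coves [12] extend this to visible marginals, and extend the bounded-weight result of [10] to higher-order interactions.

These works design their targets to encode a hard function, and for such a target [10] gives a larger size bound than ours. Our theorem concerns almost every machine, and rules out even an error of $o(n)$ nats. We know of no earlier depth separation for Boltzmann machines with independent random weights.

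For feedforward networks, depth separations were proved by Eldan and Shamir [6] and by Daniely [3]. We use Daniely's principle that a non-polynomial function of an inner product is hard for one hidden layer. In the other direction, random feedforward networks of fixed depth can be approximated to fixed accuracy by polynomials of fixed degree [4]. Our setting has two further difficulties. The function $F$ is the free energy of a spin glass, and the distribution of its argument depends on the same weights.

We also borrow four tools. Lemma 1 is the easy direction of the duality between divergence and pseudoentropy [14]. Hiding a moment-matched variable along a direction is from [5]. The treatment of products in Lemma 4 is related to the variance dichotomy of [8]. Deleting one unit at a time is the cavity method [13].

## 4 Entropy surplus

By (1), the expected log-likelihood of an RBM depends only on one-dimensional projections of the data. This suggests the following measure.

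**Definition 2 (Twins and entropy surplus).** Fix $k$. Two distributions $\mu,\nu$ on $\{0,1\}^n$ are *twins* if

$$\big|\mathbb E_\nu e^{i\omega\cdot v}-\mathbb E_\mu e^{i\omega\cdot v}\big|\le n^{-2k-3}\quad\text{for all }\omega\in\mathbb R^n .$$

The *entropy surplus* $\Delta_k(\theta)$ is the maximum of $S(\nu)-S(p)$ over twins $\nu$ of $p$.

**Lemma 1.** $D_k\ge\Delta_k-1/n$.

*Proof.* Each nonconstant term of (1) is $f(w\cdot v)$, with $f$ 1-Lipschitz and $|w\cdot v|\le T=n^{k+1}$. Extend $f$ from $[-T,T]$ by reflection to a 1-Lipschitz function of period $4T$. By Parseval's identity for $f'$ and Cauchy–Schwarz, its nonconstant Fourier coefficients have absolute sum at most $2T$. Hence, for a twin $\nu$ of $p$ and $q\in\mathcal Q_k$,

$$|\mathbb E_\nu\log q-\mathbb E_p\log q|\le (n^k+1)\,2n^{k+1}n^{-2k-3}\le 1/n .$$

Now use $-\mathbb E_\nu\log q\ge S(\nu)$. ∎

Given $h$, the visible units have a product distribution $\mu_h$. It suffices to deform these distributions separately. Put

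$$\Gamma(\theta,h)=\max_{\nu\text{ twin of }\mu_h}\big[\mathbb E_{\mu_h}F-\mathbb E_\nu F-\mathrm{KL}(\nu\,\|\,\mu_h)\big]\ \ge0 .$$

**Lemma 2.** $\Delta_k(\theta)\ge\sum_hp(h)\Gamma(\theta,h)$, where $p(h)$ is the marginal of the first hidden layer.

*Proof.* Let $\nu_h$ attain the maximum. Then $\nu=\sum_hp(h)\nu_h$ is a twin of $p$, and

$$S(\nu)-S(p)=\mathbb E_pF-\mathbb E_\nu F-\mathrm{KL}(\nu\,\|\,p).$$

Apply the joint convexity of KL. ∎

## 5 Wide single layer RBMs with Gaussian weights

According to [1, Corollary 1], a very wide Gaussian RBM has about $1.5^n$ inherent structures in expectation. That paper assumes that they can be identified with the modes of $p$, meaning its strict local maxima. At our weight scale this identification fails.

**Theorem 1 (Wide random RBMs are unimodal).** Let $m_2=0$ and $m_1\ge Cn^2$. With probability at least $1-e^{-n}$, the all-ones vector is the only mode of $p$, and $\mathrm{KL}(p\,\|\,q)\le2n^2e^{-n}$ for a product distribution $q$.

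*Proof.* See Supplementary material, Section B. ∎

Thus a typical wide machine can be replaced by a lean one, for a trivial reason. We now turn to the reverse replacement.

## 6 Shallow loss of the two-layer architecture

### 6.1 Conditioning on one sample

Draw $\theta$, and then draw one state $(v^\circ,h^\circ,g^\circ)$ from the machine. Call a hidden unit *silent* if it is $0$ in this state. Let $J$ be the set of silent first-layer units, and label the silent second-layer units $1,\dots,s_0$.

Let $\mathcal F$ consist of $h^\circ$, $g^\circ$ and the columns $w_j$ with $j\notin J$. It determines $\mu=\mu_{h^\circ}$, whose coordinates have means $\mu_a=\sigma(\beta(Wh^\circ)_a)$. Put $\rho_a=\mu_a(1-\mu_a)/2$.

Split the visible units into fixed sets $A,B$ whose sizes differ by at most one. Subscripts $A,B$ denote the corresponding rows. With $C_0=4\sqrt\alpha$, let $\mathcal G$ be the event

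$$\|W\|,\|U\|\le C_0,\qquad \max_{j,r}|U_{jr}|\le n^{-0.49},\qquad \max_j\big||w_{j,A}|^2-\tfrac12\big|\le n^{-0.49}.$$

**Lemma 3.**

(a) Given $\mathcal F$, the remaining coordinates of $\theta$ have a log-concave density relative to the standard Gaussian.

(b) Let $\xi$ be the coordinates of $\theta$ incident to one silent unit. Given $\mathcal F$ and all other weights, the density $\pi$ of $\xi$ relative to the standard Gaussian satisfies $\pi\le C$ and $|\nabla\pi|\le C$.

(c) The number $s_0$ stochastically dominates a $\mathrm{Binomial}(m_2,c)$ variable.

(d) Except with negligible probability, $\mathcal F$ is *regular*, meaning that

$$\min\Big(|J|,\ \sum_{a\in A}\rho_a,\ \sum_{a\in B}\rho_a\Big)\ge cn,\qquad \mathbb E\big[(1+\|W\|+\|U\|)^4\,1_{\mathcal G^c}\,\big|\,\mathcal F\big]\le e^{-n^c}.$$

*Proof.* See Supplementary material, Section C. ∎

### 6.2 Constructing a twin

Fix a regular value of $\mathcal F$. Let $k\le\sqrt{\log n}$ and $l=12k+30$. Call $\psi:\mathbb R\to[-1,1]$ *admissible* if it is measurable and $\int\psi P\phi=0$ for every polynomial $P$ of degree less than $l$.

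Let $P_a(t)=\mu_a+\rho_a\sin t$. To *read out* $(x,y)\in\mathbb R^A\times\mathbb R^B$ is to draw independent bits $v_a$, with means $P_a(x_a)$ for $a\in A$ and $P_a(y_a)$ for $a\in B$. Reading out a standard Gaussian vector gives $\mu$.

Lemma 5 will supply a $C$-Lipschitz function $\kappa$, depending only on $\alpha,\beta$, that has mean zero under $\mathcal N(0,\frac12)$ and satisfies $|\kappa|\le1/(2C_0^2)$. Define

$$K=K(x)=W_B\,\mathrm{diag}\big(1_{j\in J}\,\kappa(w_{j,A}\cdot x)\big)_{j\le m_1}.$$

Set $e_r=Ku_r$ if $\|W\|\le C_0$ and $\|[u_1,\dots,u_r]\|\le C_0$, and set $e_r=0$ otherwise. Then $\|[e_1,\dots,e_r]\|\le\frac12$ always, so

$$V_r=I-\sum_{r'\le r}e_{r'}e_{r'}^T\quad\text{satisfies}\quad\tfrac34I\preceq V_r\preceq I .$$

**Definition 3 (Deformed distributions).** Fix $0<\eta\le\frac12$ and admissible functions $\psi_1,\psi_2,\dots$, which may depend on $\mathcal F$ but not otherwise on $\theta$. For $r\le s_0$, the distribution $\nu_r$ is sampled as follows.

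1. Draw $x\sim\mathcal N(0,I)$.
2. Independently draw $\zeta_{r'}$ with density $(1+\eta\psi_{r'})\phi$ for each $r'\le r$, and draw $z_r\sim\mathcal N(0,V_r)$.
3. Read out $(x,y)$, where $y=\sum_{r'\le r}\zeta_{r'}e_{r'}+z_r$.

We have $\nu_0=\mu$, and making $\zeta_r$ standard normal turns $\nu_r$ into $\nu_{r-1}$. Write $\mathbb E^{(r)}$ for the experiment defining $\nu_r$ with $\zeta_r$ standard normal. For every function $G$,

$$\mathbb E_{\nu_r}G-\mathbb E_{\nu_{r-1}}G=\eta\,\mathbb E^{(r)}[G(v)\psi_r(\zeta_r)].\tag{2}$$

Data processing and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\nu_r\,\|\,\mu)\le r\eta^2.\tag{3}$$

The directions $e_r$ move with $x$, so no fixed projection can follow them.

**Lemma 4.** If $\theta\in\mathcal G$ and $s\le\min(s_0,n)$, then $\nu_s$ is a twin of $\mu$.

*Proof.* See Supplementary material, Section D. ∎

The two-layer machine can follow them. Its first layer is correlated with $K^Ty$, so the input $u_r\cdot h$ of second-layer unit $r$ is correlated with $u_r\cdot K^Ty=e_r\cdot y$. The next two lemmas make this precise. For $t\in\mathbb R^{m_1}$, put $F(v,t)=\log\sum_{h,g}e^{H(v,h,g)+t\cdot h}$.

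**Lemma 5.** There are a function $\kappa$ as above and a constant $\lambda_0>0$ with the following property. If $(x,y)$ is standard Gaussian, independent of $\theta$, and $v$ is its readout, then

$$\mathbb E\big[F(v,0)-F(v,-\lambda_0K^Ty)\,\big|\,\mathcal F\big]\ge cn .$$

*Proof.* See Supplementary material, Section E. ∎

**Lemma 6.** There is a constant $\delta\in(0,1)$ with the following property. For $r\le\min(s_0,\delta n)$ and any choice of $\eta,\psi_1,\dots,\psi_{r-1}$, there is a function $R$ such that

$$R\text{ is }C\text{-Lipschitz},\qquad 0\le R(0)\le C,\qquad R(t)+R(-t)\ge c|t|-C,\tag{4}$$

and, for every admissible $\psi_r$,

$$\mathbb E\big[\mathbb E_{\nu_r}F-\mathbb E_{\nu_{r-1}}F\,\big|\,\mathcal F\big]=\eta\Big(\int R\psi_r\phi+O(n^{-1/2})\Big).$$

*Proof.* See Supplementary material, Section F. ∎

We never compute $R$. We only need it to be far from polynomials, and this is why the argument works at every temperature.

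**Lemma 7.** If $R$ satisfies (4), then some admissible $\psi$ has $\int R\psi\phi\le-e^{-Cl^2}$.

*Proof.* See Supplementary material, Section G. ∎

### 6.3 The need for layering

Each step lowers the mean of $F$ by an amount linear in $\eta$, at a cost in (3) that is quadratic in $\eta$. Summing over the steps gives the main result.

**Theorem 2 (Shallow loss of a typical lean machine).** For every $\alpha\ge1$ and $\beta>0$ there are $c,C>0$ such that, for $n\ge C$ and every integer $2\le k\le c\sqrt{\log n}$,

$$e^{-Ck^2}m_2\ \le\ \mathbb E\,D_k(\theta)\ \le\ \alpha\beta^2m_2 .$$

If $m_2\ge n^{2/3}$, then $D_k(\theta)\ge e^{-Ck^2}m_2$ with probability at least $1-e^{-n^c}$.

*Proof.* See Supplementary material, Section H. ∎

**Corollary 1 (Two layers of linear width).** Let $m_2\ge n/\alpha$. For each fixed $k$, except with negligible probability, $D_k=\Theta(n)$. Also except with negligible probability, every RBM $q$ with $\mathrm{KL}(p\,\|\,q)\le n^{0.99}$ has width, or some parameter magnitude, at least $n^{c\sqrt{\log n}}$.

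*Proof.* The first claim follows from Theorem 2 and $D_k\le n\log 2$. For the second, take $k$ to be a sufficiently small multiple of $\sqrt{\log n}$. ∎

**Corollary 2 (Any quadratic budget).** For every fixed $b\in(0,1]$, Corollary 1 holds for an architecture with at most $bn^2$ weights.

*Proof.* Take $m_1=m_2=\lfloor bn/2\rfloor$ and $\alpha=3/b$. ∎

The capacity estimates in [1, Table 1] advise against a second layer when the budget is below $n^2$. Corollary 2 shows that, for likelihood, a second layer adds representational power at these budgets too.

## 7 Conclusion

The need for layering is a typical property of lean Boltzmann machines. At any temperature, replacing two Gaussian layers by one polynomially wide layer loses a constant number of nats per second-layer unit. Lemma 1 uses only the Lipschitz property of the terms in (1), so the lower bound also holds for other 1-Lipschitz hidden-unit potentials.

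We do not claim that the factor $e^{-Ck^2}$ is sharp. Our proof does not cover RBMs with unrestricted weights, or approximation in total variation.

## References

[1] A. Bansal, A. Anand, C. Bhattacharyya. Using inherent structures to design lean 2-layer RBMs. arXiv:1806.04577, 2018.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] A. Daniely. Depth separation for neural networks. COLT, 2017.

[4] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.

[5] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[6] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

[7] X. Gao, L.-M. Duan. Efficient representation of quantum many-body states with deep neural networks. *Nature Communications* 8:662, 2017.

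[8] P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. FOCS, 2015.

[9] N. Le Roux, Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation* 20(6):1631–1649, 2008.

[10] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. NIPS, 2013.

[11] G. Montúfar, J. Morton. When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.* 29(1):321–347, 2015.

[12] T. Reinhart, G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

[13] M. Talagrand. *Mean Field Models for Spin Glasses*, Volume I. Springer, 2011.

[14] S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC, 2012.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

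# Supplementary material

## A Preliminary Facts and Notations

We use the following standard facts.

1. An $a\times b$ standard Gaussian matrix has norm larger than $\sqrt a+\sqrt b+t$ with probability at most $2e^{-ct^2}$ [15].

2. Suppose a law has a log-concave density relative to the standard Gaussian, or is a product of one-dimensional laws whose densities relative to $\phi$ lie in $[\frac12,\frac32]$. Then every $L$-Lipschitz $f$ satisfies $\Pr(|f-\mathbb Ef|\ge t)\le2e^{-ct^2/L^2}$. This follows from the Bakry–Émery and Holley–Stroock criteria, tensorization and Herbst's argument [2, Chapter 5].

3. Under the standard Gaussian, $\mathrm{Var}f\le\mathbb E|\nabla f|^2$ (the Poincaré inequality).

4. If $\psi$ is admissible and $\zeta,\zeta'$ are jointly Gaussian standard normals with correlation $\varrho$, then $|\mathbb E\psi(\zeta)\psi(\zeta')|\le|\varrho|^l$. This follows from the Hermite expansion of $\psi$.

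5. For independent standard Gaussian vectors $\xi,\xi'$ and symmetric $M$, we have $\mathrm{Var}(\xi^TM\xi)=2\|M\|_F^2$ and $\mathbb E(\xi^TM\xi')^6\le C\|M\|_F^6$.

6. Normal laws with the same mean and variances $a,b\in[\frac12,1]$ are within $C|a-b|$ in total variation.

7. A polynomial of degree at most $l$, bounded by $L$ on $[-T,T]$, has derivative at most $lL/\sqrt{T^2-t^2}$ in absolute value at $t\in(-T,T)$ (Bernstein's inequality).

In Sections E and F, all expectations are conditional on the fixed regular $\mathcal F$. When the weights $\xi$ of a silent unit are singled out, $\theta_-$ denotes the other weights. We write $\mathbb E_0$ for expectation when $\xi$ is replaced by an independent standard Gaussian. Thus $\mathbb E[\,\cdot\,]=\mathbb E_0[\pi\,\cdot\,]$, with $\pi$ as in Lemma 3(b).

## B Proof of Theorem 1

Here $F(v)=\sum_j\log(1+e^{\beta w_j\cdot v})$. Fix $v$ with $v_a=0$. Switching $v_a$ on changes $F$ by a sum of $m_1$ independent terms. Term $j$ is at most $\beta|W_{aj}|$ in absolute value, so it is subgaussian with variance proxy $C/n$. By the heat equation, its mean is

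$$\frac12\int_0^{\beta^2/n}\mathbb E\,\sigma'\big(\mathcal N(0,\beta^2|v|^2/n+t)\big)\,dt\ \ge\ c/n .$$

The change in $F$ is therefore at least $cm_1/n$, except with probability $e^{-cm_1/n}$.

Take a union bound over the at most $n2^n$ pairs $(v,a)$. For $m_1\ge Cn^2$, all these changes are at least $n$ with probability at least $1-e^{-n}$. Then the all-ones vector is the only mode, and $p(v_a=0)\le e^{-n}$ for every $a$. The product distribution $q$ with all biases equal to $n$ satisfies $\mathrm{KL}(p\,\|\,q)\le-\mathbb E_p\log q\le n(n+1)e^{-n}$. ∎

## C Proof of Lemma 3

**(a)** Relative to the Gaussian prior, the joint density of $(\theta,h^\circ,g^\circ)$ is

$$\frac{e^{\beta h^{\circ T}Ug^\circ}}{Z(\theta)}\prod_a\big(1+e^{\beta(Wh^\circ)_a}\big).\tag{5}$$

The product is determined by $\mathcal F$, and $\log Z$ is convex in $\theta$.

**(b)** Consider any hidden unit. Let $N$ be the vector of states of its neighbours, so $|N|^2\le(1+\alpha)n$. Let $Z^-$ and $\langle\cdot\rangle$ be the partition function and Gibbs average with the unit deleted. Then

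$$Z=Z^-/\pi_0(\xi),\qquad \pi_0(\xi)=\big(1+\langle e^{\beta\xi\cdot N/\sqrt n}\rangle\big)^{-1}.$$

We have $\pi_0\le1$ and $|\nabla\pi_0|\le C$. By Jensen's inequality, the Gaussian mean $\mathbb E_\xi\pi_0$ is at least $c$. If the unit is silent, (5) depends on $\xi$ only through $Z$. Hence $\pi=\pi_0/\mathbb E_\xi\pi_0$, which gives the bounds.

**(c)** Condition on the sampled states of all other units, and on the weights not incident to a given hidden unit. The odds that this unit is on are

$$\mathbb E_\xi\big[\pi_0\,e^{\beta\xi\cdot N^\circ/\sqrt n}\big]\big/\,\mathbb E_\xi\pi_0\le C .$$

So the unit is silent with conditional probability at least $c$. This proves (c), and also shows that $|J|$ dominates $\mathrm{Binomial}(m_1,c)$.

**(d)** The bound on $|J|$ follows from Chernoff's inequality. By Fact 1 and the Gaussian and chi-square tail bounds, $\mathbb E[(1+\|W\|+\|U\|)^41_{\mathcal G^c}]$ is negligible. Markov's inequality gives the conditional bound. Finally, $|Wh^\circ|^2\le Cn$ on $\mathcal G$, so $\rho_a\ge c$ for all but $n/8$ coordinates. ∎

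## D Proof of Lemma 4

Fix $\theta\in\mathcal G$, $\omega\in\mathbb R^n$ and $r\le s$. Write $e=e_r$ and $y=\bar y+\zeta_re$, so that $\zeta_r$ is independent of $(x,\bar y)$. Put

$$G_a(t)=1+P_a(t)(e^{i\omega_a}-1),\qquad G(y)=\prod_{a\in B}G_a(y_a).$$

Given $(x,y)$, the mean of $e^{i\omega\cdot v}$ is $G(y)$ times a function of $x$ of modulus at most one. We show that $G$ is nearly a polynomial along $e$.

**Step 1: the directions are spread out.** For a fixed $d\in\mathbb R^B$ and $r'\le s$,

$$e_{r'}\cdot d=\sum_{j\in J}(W_B^Td)_j\,U_{jr'}\,\kappa(w_{j,A}\cdot x).$$

On $\mathcal G$ we have $|\mathbb E_x\kappa(w_{j,A}\cdot x)|\le Cn^{-0.49}$. Therefore both the absolute mean of this sum and its Lipschitz constant in $x$ are at most $Cn^{-0.49}|d|$. By Fact 2,

$$|e_{r'}\cdot d|\le n^{-2/5}|d|\quad\text{except with negligible probability.}\tag{6}$$

Taking coordinate vectors for $d$, we may assume that $\|e_{r'}\|_\infty\le n^{-2/5}$ for all $r'\le s$.

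**Step 2: the linear term is small.** For $a\in B$, let $b_a=\rho_a|e^{i\omega_a}-1|$, and let $\gamma_a=\overline{G_a}G_a'$ on the real line. The function $\gamma_a$ and its first three derivatives are bounded by $Cb_a$. Let $\bar\gamma_a=\int\gamma_a\phi$, and put

$$X=\sum_{a\in B}e_{r,a}\,\gamma_a(\bar y_a).$$

Condition on $x$. Each $\zeta_{r'}$ has mean zero, variance one and bounded third absolute moment. Replace these variables one at a time by standard normals, using Taylor's formula. The coordinate $\bar y_a$ becomes $\mathcal N(0,1-e_{r,a}^2)$, and we obtain

$$\big|\mathbb E[\gamma_a(\bar y_a)\mid x]-\bar\gamma_a\big|\le Cb_a\Big(\sum_{r'<r}|e_{r',a}|^3+e_{r,a}^2\Big)\le Cb_an^{-2/5}.$$

Apply (6) to the real and imaginary parts of $\bar\gamma$, which does not depend on $x$. This gives $|\mathbb E[X\mid x]|\le Cn^{-2/5}|b|$ outside a negligible set of $x$.

The function $X$ is $Cn^{-2/5}|b|$-Lipschitz in $\bar y$. Given $x$, the vector $\bar y$ is the image of a product law as in Fact 2 under a linear map of norm at most one. Hence, except with negligible probability,

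$$|X|\le n^{-1/3}|b|\quad\text{and}\quad\|e\|_\infty\le n^{-2/5}.\tag{7}$$

**Step 3: a bound on a complex disc.** For real $t$ we have $P_a(1-P_a)\ge\rho_a/2\ge\rho_a^2$, so

$$|G_a(t)|^2=1-P_a(t)(1-P_a(t))\,|e^{i\omega_a}-1|^2\le1-b_a^2 .$$

For complex $w$ with $|w|\le1$, Taylor's formula then gives

$$|G_a(t+w)|^2\le1-b_a^2+2\,\mathrm{Re}\big(w\gamma_a(t)\big)+Cb_a|w|^2 .$$

Multiply over $a$ and use $1+u\le e^u$. On the event (7), for complex $z$ with $|z|\le n^{1/5}$,

$$|G(\bar y+ze)|^2\le\exp\big(-|b|^2+2|z||X|+C|z|^2\|e\|_\infty|b|\big)\le e^{-|b|^2+C|b|}\le C .$$

**Step 4: conclusion.** Let $Q$ be the Taylor polynomial of degree $l-1$ of $z\mapsto G(\bar y+ze)$ at zero. For every real $t$,

$$|G(\bar y+te)-Q(t)|\le C(2|t|n^{-1/5})^l.$$

For $|t|\le n^{1/5}/2$ this follows from Cauchy's estimates on the Taylor coefficients. For larger $|t|$ it follows from the same estimates together with $|G|\le1$.

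The function $\psi_r$ annihilates $Q$. Also $\int(2|t|n^{-1/5})^l\phi(t)\,dt\le(2\sqrt l\,n^{-1/5})^l\le n^{-l/6}$. By (2), step $r$ changes the characteristic function by at most $Cn^{-l/6}+e^{-n^c}$. There are at most $n$ steps and $l/6=2k+5$, so the total change is at most $n^{-2k-3}$. ∎

## E Proof of Lemma 5

Let $\chi(t)=\min(1,(t-L)_+)$, with a constant $L$ chosen below. Let $\bar\chi$ be its mean under $\mathcal N(0,\frac12)$. Set $\kappa=\kappa_0(1-\chi/\bar\chi)$, with $\kappa_0>0$ small enough that $|\kappa|\le1/(2C_0^2)$.

Put $\tau=K^Ty$. Then $\tau_j=\kappa(w_{j,A}\cdot x)(w_{j,B}\cdot y)$ for $j\in J$, and $\tau_j=0$ otherwise. We have

$$\frac{d}{d\lambda}\mathbb EF(v,\lambda\tau)=\sum_{j\in J}\mathbb E\big[\sigma(\beta w_j\cdot v+\lambda\tau_j+Y_j)\,\tau_j\big],\qquad Y_j=\log\big\langle e^{\beta(Ug)_j}\big\rangle.\tag{8}$$

Here $\langle\cdot\rangle$ is the Gibbs average for $H+\lambda\tau\cdot h$, with $v$ fixed and unit $j$ deleted. This Gibbs measure does not involve the weights $\xi$ incident to $j$. Jensen's inequality gives $\mathbb E_0e^{\pm Y_j}\le C$, uniformly in $\lambda$. We claim that

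$$\mathbb E\big[\sigma(\beta w_j\cdot v+Y_j)\,\tau_j\big]\ge c.\tag{9}$$

Under $\mathbb E_0$, the variables

$$Z_1=\sqrt n\,w_{j,A}\cdot x/|x|,\qquad Z_2=\sqrt n\,w_{j,B}\cdot y/|y|$$

are independent standard normals. They are jointly independent of $(\theta_-,x,y,v)$ and the part of $\xi$ orthogonal to these two directions. Write

$$\beta w_j\cdot v+Y_j=b_1Z_1+b_2Z_2+T,\qquad b_1=\frac{\beta\,v_A\cdot x}{\sqrt n\,|x|},\quad b_2=\frac{\beta\,v_B\cdot y}{\sqrt n\,|y|}.$$

Then $(b_1,b_2,T)$ is independent of $(Z_1,Z_2)$, with $|b_1|,|b_2|\le\beta$ and $\mathbb E_0T^2\le C$. We have $\mathbb E\,v_ax_a=e^{-1/2}\rho_a$, and likewise on $B$. Regularity and Chebyshev's inequality give $b_1,b_2\ge c$ with probability $1-O(1/n)$. None of these constants depends on $L$.

Let $\bar\pi$ be the average of $\pi$ over $(Z_1,Z_2)$. The directions $x/|x|$ and $y/|y|$ are uniform and independent of $\theta$. Fact 3 and $|\nabla\pi|\le C$ therefore give $\mathbb E_0(\pi-\bar\pi)^2\le C/n$. Moreover, for fixed $L$, the variable $\tau_j$ differs from $\kappa(Z_1/\sqrt2)Z_2/\sqrt2$ by $O(n^{-1/2})$ in root mean square.

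Make these two replacements and integrate by parts in $Z_2$. The left side of (9) becomes

$$\frac{\kappa_0}{\sqrt2}\,(I-I')+O(n^{-1/2}),\qquad I=\mathbb E_0\big[\bar\pi\,b_2\,\sigma'(b_1Z_1+b_2Z_2+T)\big].$$

Here $I'$ is the same expression with $Z_1$ replaced by an independent variable of density $\chi(t/\sqrt2)\phi(t)/\bar\chi$. That variable is at least $L$.

Since $\mathbb E_0\bar\pi=1$ and $\bar\pi\le C$, at least half of the $\bar\pi$-weighted mass lies where $b_2\ge c$ and the argument of $\sigma'$ is bounded by a constant. The event $b_2<0$ contributes $O(1/n)$. Thus $I\ge c_1>0$, independently of $L$. On the other hand, $\sigma'(t)\le e^{-|t|}$ and Chebyshev's inequality give

$$I'\le C\big(n^{-1}+L^{-2}+e^{-cL}\big).$$

Choose $L$ so that $I'\le c_1/2$ for large $n$. This proves (9).

Restoring $\lambda\tau_j$ inside $\sigma$ changes (9) by at most $|\lambda|\,\mathbb E\tau_j^2\le C|\lambda|$. Since $|J|\ge cn$, the derivative (8) is at least $cn$ on $[-\lambda_0,0]$ for a small constant $\lambda_0$. Integrating proves the lemma. ∎

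## F Proof of Lemma 6

Work in the experiment $\mathbb E^{(r)}$, averaged also over $\theta$ given $\mathcal F$. By (2), we must estimate $\mathbb E[F(v)\psi(\zeta)]$, where $\psi=\psi_r$ and $\zeta=\zeta_r$. Put

$$\xi=\sqrt n\,u_r,\quad V=V_{r-1},\quad z=\zeta e_r+z_r,\quad \hat\tau=\frac{K^TV^{-1}z}{\sqrt n},\quad M=\frac{K^TV^{-1}K}{n}.$$

Given $\theta,x,\zeta_1,\dots,\zeta_{r-1}$, we have $z\sim\mathcal N(0,V)$ and $\hat\tau\sim\mathcal N(0,M)$. Neither law involves $\xi$. Let

$$\mathcal R=(\theta_-,x,\zeta_1,\dots,\zeta_{r-1},z,v).$$

Given $\mathcal R$, the vector $\xi$ therefore still has density $\pi$. Given $(\mathcal R,\xi)$,

$$\zeta\sim\mathcal N\big(e_r^TV^{-1}z,\ 1-e_r^TV^{-1}e_r\big).\tag{10}$$

On $\mathcal G$ this law is $\mathcal N(\xi\cdot\hat\tau,\,1-\xi^TM\xi)$, with variance at least $\frac23$.

Let $F^-$ and $\langle\cdot\rangle$ be the free energy and Gibbs average with $v$ fixed and second-layer unit $r$ deleted. Then

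$$F(v)=F^-(v)+f(v,\xi),\qquad f(v,\xi)=\log\big(1+\langle e^{\beta\xi\cdot h/\sqrt n}\rangle\big)\ge0 .$$

Since $\mathbb E_0e^f\le C$, the variable $f$ has bounded second moment under both $\mathbb E_0$ and $\mathbb E$.

Let $\mathcal E\supseteq\mathcal G$ be the event that $W$, and $U$ with column $r$ deleted, have norm at most $C_0$. It is determined by $\theta_-$. On $\mathcal E$,

$$|F^-|\le Cn,\qquad \|M\|\le\frac1{3C_0^2n},\qquad \mathrm{tr}\,M\le\frac14,\qquad\|M\|_F^2\le \frac Cn.\tag{11}$$

Always $|F|\le Cn(1+\|W\|+\|U\|)$, so by regularity $\mathcal E^c$ contributes negligibly.

**Step 1: the rest of the machine does not respond.** Let $\Psi=\mathbb E[\psi(\zeta)\mid\mathcal R]$. Take two conditionally independent copies $(\xi,\zeta)$ and $(\xi',\zeta')$ given $\mathcal R$. Given $\theta_-,x,\xi,\xi'$, equation (10) shows that $\zeta,\zeta'$ are jointly Gaussian standard normals with correlation $e_r^TV^{-1}e_r'$. This correlation is either $\xi^TM\xi'$ or zero.

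Use Facts 4 and 5, the bounds $l\ge6$ and $\pi\le C$, and (11). They give $\mathbb E[1_{\mathcal E}\Psi^2]\le Cn^{-3}$. Hence

$$\mathbb E[1_{\mathcal E}F^-(v)\psi(\zeta)]=O(n^{-1/2}).$$

**Step 2: the response of unit $r$.** Let $\mathcal E'=\mathcal E\cap\{|\hat\tau|^2\le\frac12\}$. By Fact 5 and (11), both $|\hat\tau|^2$ and $\xi^TM\xi$ are within $O(n^{-1/2})$ of $\mathrm{tr}\,M$ in root mean square on $\mathcal E$. In particular, $\Pr(\mathcal E')=1-O(1/n)$.

On $\mathcal E'$, draw $\zeta^*\sim\mathcal N(\xi\cdot\hat\tau,\,1-|\hat\tau|^2)$ given $(\mathcal R,\xi)$. Fact 6 and Cauchy–Schwarz give

$$\mathbb E[1_{\mathcal E}f\psi(\zeta)]=\mathbb E_0[1_{\mathcal E'}\,\pi f\,\psi(\zeta^*)]+O(n^{-1/2}).$$

Under $\mathbb E_0$, given $\mathcal R$, the pair $(\xi,\zeta^*)$ is Gaussian, with $\mathrm{Var}\,\zeta^*=1$ and $\mathrm{Cov}(\xi,\zeta^*)=\hat\tau$. Put $\xi^*=\xi-\zeta^*\hat\tau$. Then $\zeta^*$ is a standard normal independent of $(\mathcal R,\xi^*)$. Given $\mathcal R$, the vector $\xi^*$ is centred Gaussian with covariance at most $I$.

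Let $\bar\pi=\mathbb E_0[\pi\mid\mathcal R,\xi^*]$. Applying Fact 3 in the variable $\zeta^*$ gives

$$\mathbb E_0[1_{\mathcal E'}(\pi-\bar\pi)^2]\le\mathbb E_0[1_{\mathcal E}(\nabla\pi(\xi)\cdot\hat\tau)^2]=\mathbb E_0[1_{\mathcal E}\nabla\pi^TM\nabla\pi]\le C/n .$$

We may thus replace $\pi$ by $\bar\pi$ at a cost $O(n^{-1/2})$. Together with Step 1, this proves the required formula with

$$R(t)=\mathbb E_0\big[1_{\mathcal E'}\,\bar\pi\,f(v,\xi^*+t\hat\tau)\big].$$

This function does not depend on $\psi_r$. It is $C$-Lipschitz, and $0\le R(0)\le C$.

By Jensen's inequality, $f(v,\xi)\ge\langle(\beta\xi\cdot h/\sqrt n)_+\rangle$. Also $(a+b)_++(a-b)_+\ge|b|-|a|$, and $\mathbb E_0[\bar\pi\mid\mathcal R]=1$. Therefore

$$R(t)+R(-t)\ge\frac{\beta|t|}{\sqrt n}\,\mathbb E\big[1_{\mathcal E'}\langle h\cdot\hat\tau\rangle\big]-C.\tag{12}$$

**Step 3: the overlap survives the earlier deformations.** Put $\tilde\tau=\sqrt n\,\hat\tau$. Convexity of $F^-(v,\cdot)$ gives

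$$\lambda_0\langle h\cdot\tilde\tau\rangle\ge F^-(v,0)-F^-(v,-\lambda_0\tilde\tau).\tag{13}$$

Uniformly in both arguments, $|F-F^-|\le\log2+\beta\sqrt{m_1}\|U\|$. Replacing $F^-$ by $F$ in (13) thus costs $O(\sqrt n)$ in expectation.

Let $y'=\sum_{r'<r}\zeta'_{r'}e_{r'}+z$, with new independent standard normals $\zeta'_{r'}$. Then $(x,y')$ is standard Gaussian and independent of $\theta$. Read it out as $v'$, using the same uniform random variables as for $v$. The matrix $V^{-1}-I$ has rank less than $r$ and norm at most $\frac13$. Consequently

$$\mathbb E\big[|y-y'|^2+|V^{-1}z-y'|^2\,\big|\,\theta\big]\le Cr,$$

$$\mathbb E\big[|v-v'|^2\,\big|\,\theta\big]\le\mathbb E\big[\|y-y'\|_1\,\big|\,\theta\big]\le C\sqrt{nr}.$$

The function $F(v,t)$ is $\sqrt{m_1}$-Lipschitz in $\beta W^Tv+t$. Also $\|K\|\le\|W\|$ and $\mathbb E\|W\|\le C$. Replacing $(v,\tilde\tau)$ by $(v',K^Ty')$ therefore changes the expected right side of (13) by at most

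$$C\sqrt n\,\big(\sqrt r+(nr)^{1/4}\big)\le C\delta^{1/4}n .$$

For a small constant $\delta$, Lemma 5 now gives $\mathbb E\langle h\cdot\tilde\tau\rangle\ge cn$. Since $\mathbb E|\tilde\tau|^2\le Cn$, inserting $1_{\mathcal E'}$ changes this by $O(\sqrt n)$. Substituting in (12) completes the proof of (4). ∎

## G Proof of Lemma 7

Let $C_1\ge1$ bound the Lipschitz constant in (4). Choose a constant $t_0>0$ with $R(t_0)+R(-t_0)-2R(0)\ge1$, and define

$$(\mathcal Tf)(t)=\int_0^{t_0}\big(f(t+u)-f(t-u)\big)\,du .$$

Then $|\mathcal TR|\le C_1t_0^2$, and

$$(\mathcal TR)'(t)=R(t+t_0)+R(t-t_0)-2R(t)\ge1-4C_1|t| .$$

With $a=1/(4C_1)$, it follows that $\mathcal TR(a)-\mathcal TR(0)\ge a/2$.

Put $\Lambda=8(C_1t_0^2+1)$. Suppose that a polynomial $P$ of degree less than $l$ satisfies

$$\int|R-P|\phi\le\frac a{10}\,\phi(\Lambda l+t_0).$$

Then $|\mathcal TR-\mathcal TP|\le a/10$ on $[-\Lambda l,\Lambda l]$. The function $\mathcal TP$ is a polynomial of degree less than $l$, so Fact 7 gives $|(\mathcal TP)'|\le\frac14$ on $[0,a]$. This implies $a/2\le a/4+a/5$, a contradiction.

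Hence $R$ is at distance at least $e^{-Cl^2}$ in $L^1(\phi)$ from the polynomials of degree less than $l$. By the Hahn–Banach theorem, this distance equals $\int R\psi\phi$ for some admissible $\psi$. Take $-\psi$. ∎

## H Proof of Theorem 2

Let $\varepsilon=e^{-Cl^2}$ be the bound in Lemma 7. Choose the constant in $k\le c\sqrt{\log n}$ so small that $\varepsilon\ge n^{-1/100}$.

**Lower bound in expectation.** Fix a regular $\mathcal F$. Set $s=\min(s_0,\lfloor\delta n\rfloor)$ and $\eta=\varepsilon/4$. Choose $\psi_1,\dots,\psi_s$ successively by Lemmas 6 and 7. Put

$$\Phi(\theta)=\mathbb E_\mu F-\mathbb E_{\nu_s}F .$$

Summing over the steps gives

$$\mathbb E[\Phi\mid\mathcal F]\ge s\eta\,(\varepsilon-Cn^{-1/2})\ge\tfrac3{16}s\varepsilon^2.\tag{14}$$

By Lemma 4 and (3),

$$\Gamma(\theta,h^\circ)\ge\Phi(\theta)-\tfrac1{16}s\varepsilon^2\quad\text{on }\mathcal G.\tag{15}$$

Always $\Gamma\ge0$, and $\mathcal G^c$ contributes negligibly to (14). Hence $\mathbb E[\Gamma\mid\mathcal F]\ge s\varepsilon^2/8-e^{-n^c}$.

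Since $s_0\le\alpha n$, we have $s\ge cs_0$. Lemma 3(c) and (d) then give $\mathbb E\Gamma\ge c\varepsilon^2m_2$. By Lemmas 1 and 2, and since $l=O(k)$,

$$\mathbb ED_k\ge c\varepsilon^2m_2-1/n\ge e^{-Ck^2}m_2 .$$

**Lower bound with high probability.** Keep $\mathcal F$ and the $\psi_r$ fixed. We first show that $\Phi$ is $C\sqrt n$-Lipschitz on $\mathcal G$. Take $\theta,\theta'\in\mathcal G$ consistent with $\mathcal F$, and put $d=|\theta-\theta'|/\sqrt n$. The two free energies differ by at most $Cnd$ at every $v$.

Let $E=[e_1,\dots,e_s]=K[u_1,\dots,u_s]$, and use primes for the objects built from $\theta'$ with the same $x$. Since $\kappa$ is bounded and Lipschitz,

$$\|E-E'\|_F\le Cd+C\,|(W_A-W_A')^Tx|,\qquad\text{so}\qquad\mathbb E_x\|E-E'\|_F^2\le Cd^2 .$$

The power series of the square root, with $\|EE^T\|\le\frac14$, gives $\|V_s^{1/2}-V_s'^{\,1/2}\|_F\le C\|E-E'\|_F$. Using common randomness, we therefore get $\mathbb E|y-y'|^2\le Cd^2$. The two readouts then differ in at most $C\sqrt n\,d$ coordinates on average.

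One flip changes $F$ by at most $\beta\sqrt{m_1}\|W\|\le C\sqrt n$. Thus

$$|\Phi(\theta)-\Phi(\theta')|\le Cnd=C\sqrt n\,|\theta-\theta'| .$$

Extend $\Phi$ from $\mathcal G$ to a $C\sqrt n$-Lipschitz function bounded by $Cn$. This changes its conditional mean negligibly.

If $m_2\ge n^{2/3}$, then, except with negligible probability, $\mathcal F$ is regular and $s\ge cm_2$. In that case $(s\varepsilon^2)^2/n\ge n^{1/4}$. Lemma 3(a), Fact 2, (14) and (15) show that $\Gamma(\theta,h^\circ)\ge s\varepsilon^2/16\ge c\varepsilon^2m_2$, except with negligible probability.

Given $\theta$, the vector $h^\circ$ has law $p(h)$. By Markov's inequality, outside a negligible set of $\theta$, the vectors $h$ with $\Gamma(\theta,h)\ge c\varepsilon^2m_2$ have total probability at least $\frac12$. Lemmas 1 and 2 give $D_k\ge e^{-Ck^2}m_2$.

**Upper bound.** Let $q$ be the RBM obtained by setting $U=0$, and let $Z_0$ be the partition function of the two-layer machine with $U=0$. Let $\langle\cdot\rangle$ be the Gibbs average of the original machine. Comparing the joint distributions gives

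$$\mathrm{KL}(p\,\|\,q)\le\beta\langle h^TUg\rangle-\log(Z/Z_0).$$

Jensen's inequality gives $\mathbb E\log(Z/Z_0)\ge0$. Gaussian integration by parts gives

$$\mathbb E\,\beta\langle h^TUg\rangle=\frac{\beta^2}n\sum_{j,r}\mathbb E\big[\langle h_jg_r\rangle-\langle h_jg_r\rangle^2\big]\le\frac{\alpha\beta^2m_2}4 .$$

The RBM $q$ belongs to $\mathcal Q_k$ except with negligible probability. On the exceptional event, use $D_k\le n\log2$. Hence $\mathbb ED_k\le\alpha\beta^2m_2$. ∎
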